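# RELAXATION IMPROVES ALASSO: SHARP \(\ell_2\) INSTANCE OPTIMALITY WITH TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The relaxed analysis LASSO (RALASSO) was introduced as a computable approximation of the analysis LASSO (ALASSO), and its known recovery bounds improve as the coupling parameter \(\rho\) grows. We show that the dependence on \(\rho\) is reversed when the non-sparse part of a signal is measured by its energy. For \(m\) Gaussian measurements and tight frames of \(p>n\) vectors in \(\mathbb R^n\), the worst ratio of the recovery error to the Euclidean tail of the frame coefficients has the exact order
\[
\min\Big\{\sqrt{\rho+n/m},\ \sqrt{(p/m)\log(en/m)}\Big\}.
\]
The upper bound is attained without knowledge of the tail or the noise level, and the lower bound holds for every regularization parameter. The value \(\sqrt{n/m}\), reached at \(\rho=n/m\), cannot be improved by any penalty that is monotone in the magnitudes of the analysis coefficients, convex or not. One redundant frame vector is enough to force this, although for orthonormal bases the ratio is bounded with high probability. We also show that relaxation squares the error of ALASSO on the atoms of the simplex frame, and that the balanced model has a bounded ratio for every tight frame.

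## 1. Introduction.

Compressed sensing studies the reconstruction of \(x\in\mathbb R^n\) from
\[
b=Ax+w,
\]
where \(A\in\mathbb R^{m\times n}\), \(m<n\), and \(w\) is noise. In the analysis approach [5], the prior information is that the coefficients \(D^*x\) of the signal in a redundant system are close to a sparse vector.

**Definition 1.1.** A matrix \(D\in\mathbb R^{n\times p}\) is a tight frame if \(DD^*=I\). For \(v\in\mathbb R^p\), the tail \(\sigma_k(v)_q\) is the \(\ell_q\)-distance from \(v\) to the set of \(k\)-sparse vectors.

The ALASSO estimator (see [14]) solves
\[
\min_u\ \tfrac12\|Au-b\|_2^2+\lambda\|D^*u\|_1. \tag{1}
\]
To make proximal methods applicable, Tan, Eldar, Beck and Nehorai [19] replaced it by RALASSO,
\[
\min_{u,z}\ \tfrac12\|Au-b\|_2^2+\lambda\|z\|_1+\tfrac\rho2\|z-D^*u\|_2^2. \tag{2}
\]
Xu and Li [21], improving on [19], proved that
\[
\|\hat x-x\|_2\le c_1\lambda\sqrt k+c_2\frac{\sigma_k(D^*x)_1}{\sqrt k}+c_3\frac{\lambda p}{\sqrt k\,\rho} \tag{3}
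\]
when \(\lambda\) dominates the noise and \(A\) has the \(D\)-restricted isometry property (\(D\)-RIP) or a robust null space property. In (3), relaxation appears only as a cost. The same is true of the smoothing estimates in [16], and [15] likewise treats (2) as an approximation of (1).

This paper asks whether a finite \(\rho\) can recover non-sparse signals better than \(\rho=\infty\), and if so, which \(\rho\) is best. The coupling term in (2) is Euclidean, so the natural benchmark is the Euclidean tail.

**Definition 1.2** (compare [7]). A decoder is \(\ell_2\) instance optimal in probability with constant \(K\) if, for each fixed \(x\), its output from \(b=Ax\) satisfies
\[
\|\hat x-x\|_2\le K\,\sigma_k(D^*x)_2
\]
with high probability over the random matrix \(A\).

For an orthonormal basis and Gaussian \(A\), \(\ell_1\)-minimization achieves an absolute constant, by results of Wojtaszczyk [20] and DeVore, Petrova and Wojtaszczyk [8]. If the inequality is required for all \(x\) simultaneously, then \(K\gtrsim\sqrt{n/m}\) for every decoder [7]; see [3] for general models. That obstruction uses a signal depending on \(A\), so it does not apply to Definition 1.2.

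For frames, (3) and the bounds in [5, 13, 14] give a constant of order \(\sqrt{p/k}\) through the Cauchy–Schwarz inequality. The stability theory of [11] instead approximates \(x\) by a signal of lower analysis complexity. The lower bounds of [12] apply to all decoders, whereas ours will separate one class of decoders from another.

For \(D=I\), (2) is the lava estimator of Chernozhukov, Hansen and Liao [6], who showed that it can improve the prediction risk of the LASSO for sums of sparse and dense signals in noise. Benefits of relaxation were also reported for the SR3 framework [22]. The effect found here is different: it occurs without noise and is caused by redundancy.

We determine the worst-case constant of RALASSO over tight frames, up to absolute factors, for every \(0<\rho\le\infty\). At \(\rho=n/m\) it has order \(\sqrt{n/m}\), whatever the size of the frame. The constant of ALASSO is larger by a factor of order \(\sqrt{(p/n)\log(en/m)}\). We then prove that no monotone analysis penalty does better than RALASSO. In particular, the theorem of [20] already fails for tight frames with \(n+1\) vectors.

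## 2. Notations and organization.

We write \(D_i\) for the columns, or atoms, of \(D\), \(e_i\) for the coordinate vectors, and \(v_{-j}\) for the vector \(v\) with its \(j\)-th entry removed. The letters \(c,C\) denote positive absolute constants, which we do not optimize. A Gaussian matrix has independent \(\mathcal N(0,1/m)\) entries.

In all statements about Gaussian matrices we assume
\[
n\ge C_0m,\qquad m\ge C_0\log(en/m),
\]
and we set
\[
s=\frac{c_0\,m}{\log(en/m)},\qquad K(\rho)=\min\Big\{\sqrt{\rho+n/m},\ \sqrt{p/s}\Big\}. \tag{4}
\]
The absolute constant \(c_0\in(0,1)\) is fixed in Lemma 4.1. The absolute constant \(C_0\) is then taken sufficiently large; in particular \(s\ge16\).

The endpoints of (2) are interpreted in the usual way. For \(\rho=\infty\) we impose \(z=D^*u\) and drop the coupling term, which gives ALASSO. For \(\lambda=0\) we mean analysis basis pursuit (ABP), that is, minimization of \(\|D^*u\|_1\) subject to \(Au=b\). We also put
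\[
r(u,z)=\big(\|Au-b\|_2^2+\rho\|z-D^*u\|_2^2\big)^{1/2},\qquad B=\begin{pmatrix}AD\\ I-D^*D\end{pmatrix},
\]
\[
L=\max\{1,\|A\|_2^2\},\qquad M=\sqrt{1+L/\rho}.
\]

Section 3 states the results. Section 4 lists the supporting lemmas, derives the results from them, and then proves the lemmas.

## 3. Main results.

The appropriate \(\lambda\) depends on the unknown tail. Following the square-root LASSO [1, 2], we let the data select it by solving
\[
\min_{u,z}\ \|z\|_1+\tau\, r(u,z),\qquad \tau=\tfrac72M\sqrt s. \tag{5}
\]
Every solution \((\hat x,\hat z)\) of (5) solves RALASSO with \(\lambda=r(\hat x,\hat z)/\tau\). Indeed, the two optimality conditions coincide if this number is positive, and \(\hat x\) solves ABP if it is zero.

**Theorem 3.1.** *Let \(D\in\mathbb R^{n\times p}\) be a tight frame and let \(A\) be Gaussian. With probability at least \(1-2e^{-cm}\), the following holds for all \(x\), \(w\), \(\rho\in(0,\infty]\) and \(1\le k\le s/16\). Every solution of (5) satisfies*
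\[
\|\hat x-x\|_2\le C\min\Big\{\sqrt{\rho+\tfrac nm}\;\sigma_k(D^*x)_2,\ \frac{\sigma_k(D^*x)_1}{\sqrt s}\Big\}+C\sqrt{1+\tfrac{n}{m\rho}}\;\|w\|_2, \tag{6}
\]
*where the first entry of the minimum is omitted if \(\rho=\infty\). In particular, the minimum is at most \(K(\rho)\sigma_k(D^*x)_2\).*

The factor \(K(\rho)\) is sharp, even if the signal is fixed before \(A\) is drawn and \(\lambda\) is chosen by an oracle.

**Theorem 3.2.** *Let \(p\ge n+1\) and \(\rho\in(0,\infty]\). There are a tight frame \(D\in\mathbb R^{n\times p}\) and a unit vector \(x\) with*
\[
\sigma_1(D^*x)_2\le C/K(\rho)
\]
*such that the following holds for Gaussian \(A\) with probability at least \(1-3e^{-m/2}\). For every \(\lambda\ge0\), every solution of (2) with \(b=Ax\) satisfies \(\|\hat x-x\|_2\ge1/2\).*

**Remark 1.** Since \(\sigma_k\le\sigma_1\), the worst-case constant of optimally tuned RALASSO has order \(K(\rho)\) for all \(1\le k\le s/16\). The choice \(\rho=n/m\) minimizes both factors in (6) up to constants. By contrast, the last term of (3) is dominated by the first only for \(\rho\gtrsim p/k\). In that range \(K(\rho)\) is comparable to \(K(\infty)\), and the benefit of relaxation is lost.

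It is natural to ask whether another penalty can remove the remaining factor \(\sqrt{n/m}\). Consider
\[
\min_u\ f(Au-b)+\Phi(D^*u), \tag{7}
\]
where \(f:\mathbb R^m\to[0,\infty]\) is any function with \(f(0)=0\). A solution is a minimizer with finite objective value.

**Definition 3.3.** A penalty \(\Phi:\mathbb R^p\to[0,\infty]\) is monotone if \(\Phi(v)\le\Phi(v')\) whenever \(|v_i|\le|v_i'|\) for all \(i\). It is strict if, in addition, \(\Phi(v/2)<\Phi(v)\) whenever \(v\ne0\) and \(\Phi(v)<\infty\).

Weighted, sorted and group \(\ell_1\)-norms are strict, as are the \(\ell_q\) penalties with \(q>0\) and the Huber penalty obtained by eliminating \(z\) from (2). The \(\ell_0\) penalty is monotone.

**Theorem 3.4.** *There are a tight frame \(D\in\mathbb R^{n\times(n+1)}\), all of whose columns have squared norm at least \(1-Cm/n\), and a unit vector \(x\) with*
\[
\sigma_1(D^*x)_2\le C\sqrt{m/n},
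\]
*having the following property. Let \(\Phi\) be any monotone penalty, let \(A\) be Gaussian, and let \(b=Ax\). With probability at least \(1-2e^{-m/2}\), for every \(f\):*

*(i) if (7) has a solution within distance \(1/2\) of \(x\), then it also has a solution at distance at least \(1\) from \(x\);*

*(ii) if \(\Phi\) is strict, then (7) has no solution within distance \(1/2\) of \(x\).*

*One event of this probability works simultaneously for all permutation-invariant monotone penalties.*

**Remark 2.** The penalty may be designed with knowledge of both \(D\) and \(x\). If it is permutation-invariant, it may also depend on \(A\) and \(b\). Appending zero columns extends the lower bound to every \(p>n\). Thus RALASSO with \(\rho=n/m\) has the smallest worst-case constant among all these decoders, up to an absolute factor.

When \(p\gg n\), the frames in Theorem 3.2 contain many short vectors. The advantage of relaxation is not only a matter of normalization, as the next result shows. A tight frame is equiangular if \(\|D_i\|_2^2=n/p\) for all \(i\) and \(|\langle D_i,D_j\rangle|\) has a common value \(\nu\) for \(i\ne j\). The simplex frame, with \(p=n+1\), is an example in every dimension.

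**Theorem 3.5.** *Let \(D\) be an equiangular tight frame with \(p=n+d\), where \(1\le d\le s/288\), and let \(A\) be Gaussian. With probability at least \(1-2e^{-cm}\), the following hold for every atom \(x=D_j\), with \(b=Ax\).*

*(i) For every \(\lambda\ge0\), every ALASSO solution satisfies \(\|\hat x-x\|_2\ge\frac18\sqrt{d/m}\).*

*(ii) For \(0<\rho\le n/m\) and \(\lambda=2\rho\nu\), every RALASSO solution satisfies \(\|\hat x-x\|_2\le C\,d/m\).*

When \(d\) exceeds a multiple of \(m\), both models fail on many atoms, even if \(A\) is designed for the frame.

**Proposition 1.** *Let \(D\) be a tight frame with \(p=n+d\), \(1\le d\le n\), equal column norms, and \(|\langle D_i,D_j\rangle|\le\sqrt d/p\) for \(i\ne j\). Let \(A\in\mathbb R^{m\times n}\) be arbitrary. For each \(j\), let \(\hat x_j\) solve (2) with \(b=AD_j\) and any parameters \(\lambda_j\ge0\), \(\rho_j\in(0,\infty]\). Then*
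\[
\frac1p\sum_{j=1}^p\langle\hat x_j,D_j\rangle^2\le\frac md .
\]
*If \(d\ge32m\), at least half of the atoms have \(\|\hat x_j-D_j\|_2\ge1/4\), although \(\sigma_1(D^*D_j)_2\le\sqrt{d/p}\) for all \(j\).*

The hypothesis holds for every equiangular tight frame with \(n<p\le2n\). It also holds for the Naimark complement of a union of \(l\ge2\) mutually unbiased bases of \(\mathbb R^d\). Such bases exist when \(d\) is a power of \(4\) and \(l\le d/2+1\) [4].

Finally, the loss in Theorem 3.4 is caused by the form (7), and not by a lack of information in \(b\). Consider a square-root version of the balanced model [18]:
\[
\min_z\ \|z\|_1+3\sqrt s\,\big(\|ADz-b\|_2^2+\|(I-D^*D)z\|_2^2\big)^{1/2}. \tag{8}
\]
The following estimate is close in spirit to Foucart's analysis of thresholding in the coefficient domain [9].

**Proposition 2.** *Fix a tight frame \(D\), a signal \(x\) and \(1\le k\le s/16\), and let \(A\) be Gaussian. With probability at least \(1-2e^{-cm}\), for every \(w\), every solution of (8) satisfies*
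\[
\|D\hat z-x\|_2\le25\,\sigma_k(D^*x)_2+12\|w\|_2 .
\]

**Remark 3.** The quantity \(\rho+n/m\) has a simple meaning. If \(AA^*=(n/m)I\), then eliminating \(u\) from (2), as in [6, 15, 22], and rescaling gives
\[
\min_z\ \tfrac12\|ADz-b\|_2^2+\tfrac12\big(\rho+\tfrac nm\big)\|(I-D^*D)z\|_2^2+\lambda\big(1+\tfrac n{m\rho}\big)\|z\|_1 .
\]
So RALASSO reaches only the balanced models with weight greater than \(n/m\), whereas (8) uses weight \(1\).

## 4. Proofs.

The Gaussian width of a bounded set \(V\subset\mathbb R^n\) is \(\omega(V)=\mathbb E\sup_{u\in V}\langle\gamma,u\rangle\), where \(\gamma\sim\mathcal N(0,I)\). We use the following standard facts. The first three are in [10, Chapters 8 and 9], and the fourth is [17, Lemma 2.3].

- **(G1)** If \(F\) is \(R\)-Lipschitz, then \(\mathbb P(|F(\gamma)-\mathbb EF(\gamma)|>t)\le2e^{-t^2/(2R^2)}\).
- **(G2)** For Gaussian \(A\) and fixed \(u\), each of the inequalities \(\|Au\|_2\le2\|u\|_2\) and \(\|A\|_2\le3\sqrt{n/m}\) fails with probability at most \(e^{-m/2}\).
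- **(G3)** (Gordon's theorem.) If \(U\) is a subset of the unit sphere, then \(\inf_{u\in U}\sqrt m\|Au\|_2\ge m/\sqrt{m+1}-\omega(U)-t\) with probability at least \(1-e^{-t^2/2}\).
- **(G4)** The \(\ell\)-sparse vectors in the unit ball of \(\mathbb R^N\), \(1\le\ell\le N\), have squared width at least \(c\,\ell\log(2N/\ell)\).

### 4.1. Supporting lemmas.

**Lemma 4.1.** *There is an absolute constant \(c_0\) in (4) such that, for every tight frame \(D\) and Gaussian \(A\), with probability at least \(1-e^{-m/200}\),*
\[
\|g\|_2\le3\|Bg\|_2+\|g\|_1/\sqrt s\qquad\text{for all }g\in\mathbb R^p. \tag{9}
\]

**Lemma 4.2.** *(a) If (9) holds and \(k\le s/16\), then for all \(z,z_0\in\mathbb R^p\),*
\[
\|z-z_0\|_2\le6\|B(z-z_0)\|_2+\frac2{\sqrt s}\big(\|z\|_1-\|z_0\|_1+2\sigma_k(z_0)_1\big).
\]
*(b) Let \(g=D^*h+\eta\) and \(R=(\|Ah\|_2^2+\rho\|\eta\|_2^2)^{1/2}\), with \(\eta=0\) and \(R=\|Ah\|_2\) if \(\rho=\infty\). Then*
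\[
\|Bg\|_2\le MR,\qquad \|h\|_2\le\|g\|_2+MR .
\]

The next lemma is a standard form of the Dvoretzky–Milman theorem. We include its proof to fix the constants.

**Lemma 4.3.** *Let \(V\subset\mathbb R^n\) be compact, convex, symmetric about the origin and contained in the ball of radius \(R>0\). Suppose that \(\omega(V)\ge12R\sqrt m\) and that \(A\) is Gaussian. With probability at least \(1-e^{-m}\), the set \(AV\) contains the centered ball of radius \(\omega(V)/(3\sqrt m)\).*

The frames for the lower bounds are built as follows. Fix \(0<\varepsilon<1\), \(q\le n\), and positive integers \(n_1,\dots,n_q\) with sum \(N\). Let \(W:\mathbb R^n\to\mathbb R^{N+n-q}\) be the isometry that replaces \(u_i\) by \(n_i\) copies of \(u_i/\sqrt{n_i}\) for \(i\le q\), and keeps the other entries. Define
\[
x=\sum_{i\le q}\sqrt{n_i/N}\,e_i,\qquad 
D^*u=\Big(\sqrt{1-\varepsilon^2}\,\langle x,u\rangle,\ W\big(u-(1-\varepsilon)\langle x,u\rangle x\big)\Big). \tag{10}
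\]
For this frame, the coefficients are indexed starting from \(0\).

**Lemma 4.4.** *In (10), \(D\) is a tight frame with \(p=N+n-q+1\) columns, \(\|x\|_2=1\), and \(\sigma_1(D^*x)_2\le\varepsilon\). Moreover, \(D^*y=(0,Wy)\) for \(y\perp x\), and*
\[
\sum_{i=1}^N(D^*u)_i=\varepsilon\sqrt N\,\langle x,u\rangle\qquad\text{for all }u\in\mathbb R^n. \tag{11}
\]

**Lemma 4.5.** *Let \(D\) be a tight frame and let \(A\) be Gaussian. Almost surely, for all \(b\) and all \(\lambda\ge0\), every ALASSO solution satisfies \(\|D^*\hat x\|_0\le m+p-n\).*

**Lemma 4.6.** *If \(D\) satisfies the hypothesis of Proposition 1, then for all \(u\) and \(j\),*
\[
\|(D^*u)_{-j}\|_1\ge\sqrt d\,|\langle u,D_j\rangle|,\qquad \|(D^*D_j)_{-j}\|_2\le\sqrt{d/p}.
\]
*An equiangular tight frame with \(p=n+d\), \(1\le d\le n\), has \(\sqrt{d/2}\le p\nu\le\sqrt d\), and so satisfies that hypothesis.*

### 4.2. Proof of main theorems and propositions.

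#### 4.2.1. A proof of Theorem 3.1.

*Proof.* By Lemma 4.1 and (G2), we may assume that (9) holds and \(L\le9n/m\). Let \(z_0\in\mathbb R^p\), with \(z_0=D^*x\) if \(\rho=\infty\). Put
\[
h=\hat x-x,\quad g=\hat z-z_0,\quad \eta=g-D^*h,\quad \hat r=r(\hat x,\hat z),\quad r_0=r(x,z_0).
\]
By the triangle inequality, the number \(R\) in Lemma 4.2(b) is at most \(\hat r+r_0\). The two parts of that lemma therefore give
\[
\|h\|_2\le7M(\hat r+r_0)+\frac2{\sqrt s}\big(\|\hat z\|_1-\|z_0\|_1+2\sigma_k(z_0)_1\big).
\]
Optimality in (5) gives \(\|\hat z\|_1-\|z_0\|_1\le\tau(r_0-\hat r)\). Since \(2\tau/\sqrt s=7M\), the terms in \(\hat r\) cancel, and
\[
\|h\|_2\le14Mr_0+4\sigma_k(z_0)_1/\sqrt s. \tag{12}
\]

First take \(z_0=D^*x\). Then \(r_0=\|w\|_2\), and (12) gives (6) with the second entry of the minimum.

For finite \(\rho\), take next a best \(k\)-sparse approximation \(z_0\) of \(D^*x\). Then \(\sigma_k(z_0)_1=0\) and \(r_0\le\|w\|_2+\sqrt\rho\,\sigma_k(D^*x)_2\). As \(M\sqrt\rho=\sqrt{\rho+L}\), this gives (6) with the first entry.

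The last assertion follows from \(\sigma_k(v)_1\le\sqrt p\,\sigma_k(v)_2\). \(\square\)

#### 4.2.2. A proof of Theorem 3.2.

*Proof.* Use (10) with \(q=\lfloor n/2\rfloor\) and \(N=p-1-\lceil n/2\rceil\). Then \(N\ge q\), so the integers \(n_i\) can be chosen, and \(N\ge p/2-1\ge p/4\). The vector \(x\) does not depend on \(\varepsilon\), which we fix at the end.

We will compare the solution with three competitors, one for each term in \(K(\rho)\). Let \(E=\operatorname{span}\{e_i:i>q\}\) and
\[
V=\{y\in E:\ \|y\|_2\le1,\ \|y\|_1\le\sqrt\ell\},\qquad \ell=\Big\lceil\frac{C'm}{\log(en/m)}\Big\rceil .
\]
For any fixed \(C'\ge1\) and sufficiently large \(C_0\), we have \(\ell\le\dim E\) and \(\log(2\dim E/\ell)\ge\frac12\log(en/m)\). By (G4), an absolute choice of \(C'\) then gives \(\omega(V)\ge12\sqrt m\). The unit ball of \(\mathbb R^n\) has width at least \(\sqrt{n/2}\ge12\sqrt m\).

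Apply Lemma 4.3 to these two sets and (G2) to \(x\). With probability at least \(1-3e^{-m/2}\), we have \(\|b\|_2\le2\), and there are \(y_1\in E\) and \(y_2\in\mathbb R^n\) with
\[
Ay_1=Ay_2=b,\qquad \|y_1\|_1\le\sqrt\ell\le C\sqrt s,\qquad \|y_2\|_2\le9\sqrt{m/n}.
\]
The existence of \(y_1\) is the quotient property of [20]. By Lemma 4.4, \(\|D^*y_1\|_1=\|y_1\|_1\).

Let \((\hat x,\hat z)\) be a solution and put \(S=\varepsilon\sqrt N|\langle x,\hat x\rangle|\). By (11), \(S\le\sum_{i=1}^N|(D^*\hat x)_i|\). If \(\rho=\infty\) or \(\lambda=0\), comparison with \(y_1\) gives \(S\le\|y_1\|_1\).

Otherwise, let \(F\) be the optimal value of (2). The competitors \((0,0)\), \((y_2,0)\) and \((y_1,D^*y_1)\) show that
\[
F\le\min\big\{2,\ \tfrac\rho2\|y_2\|_2^2,\ \lambda\|y_1\|_1\big\}. \tag{13}
\]
For \(0\le a\le\lambda\) and real \(z,t\),
\[
\lambda|z|+\tfrac\rho2(z-t)^2\ge a|z|+a|z-t|-\frac{a^2}{2\rho}\ge a|t|-\frac{a^2}{2\rho}.
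\]
Sum this over the coefficients \(1,\dots,N\) with \(a=\min\{\lambda,\rho S/N\}\). We obtain
\[
F\ge aS-\frac{Na^2}{2\rho}\ge\frac{aS}2 .
\]
If \(a=\lambda\), then (13) gives \(S\le2\|y_1\|_1\). If \(a=\rho S/N\), it gives \(S^2\le N\min\{4/\rho,\|y_2\|_2^2\}\). Hence in every case
\[
\varepsilon|\langle x,\hat x\rangle|\le\max\Big\{C\sqrt{\frac sp},\ \min\Big\{\frac2{\sqrt\rho},\,9\sqrt{\frac mn}\Big\}\Big\}\le\frac{C_1}{K(\rho)},
\]
where \(C_1\) is absolute and does not depend on \(C_0\).

Take \(\varepsilon=2C_1/K(\rho)\). This is less than \(1\) for large \(C_0\), because \(K(\rho)\ge\sqrt{n/m}\ge\sqrt{C_0}\). Then \(|\langle x,\hat x\rangle|\le1/2\), and so \(\|\hat x-x\|_2\ge1/2\). \(\square\)

#### 4.2.3. A proof of Theorem 3.4.

The identity (11) forces every signal near \(x\) to have a tail of large \(\ell_1\)-norm. We will reproduce the data with a vector whose coefficients are dominated entrywise by one such tail.

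*Proof.* Use (10) with \(q=N=n\), \(W=I\) and \(\varepsilon=170\sqrt{m/n}<1\). Then \(x=n^{-1/2}(1,\dots,1)\), and
\[
D_0=\sqrt{1-\varepsilon^2}\,x,\qquad D_i=e_i-(1-\varepsilon)x/\sqrt n\quad(1\le i\le n).
\]
The squared norms of these columns are \(1-\varepsilon^2\) and \(1-(1-\varepsilon^2)/n\). With Lemma 4.4, this gives the stated properties of \(D\) and \(x\).

*Step 1: a reference vector independent of \(A\).* Let
\[
\theta=\inf\{\Phi(D^*u):\ \|u-x\|_2\le1/2\}.
\]
By compactness, some minimizing sequence \(u^{(t)}\) converges to a point \(u^\circ\) of this ball. Put \(v=D^*u^\circ\). For large \(t\) we have \(|(D^*u^{(t)})_i|\ge|v_i|/2\) for all \(i\). Monotonicity alone therefore gives
\[
\Phi(v/2)\le\theta. \tag{14}
\]
Moreover, \(\|v\|_2\le3/2\) and \(\langle x,u^\circ\rangle\ge1/2\). By (11), \(\sum_{i=1}^n|v_i|\ge85\sqrt m\).

*Step 2: a convex set dominated by \(v/4\).* Choose a permutation \(\pi\) of \(\{1,\dots,n\}\) with \(|v_{\pi(1)}|\ge\dots\ge|v_{\pi(n)}|\). Let \(J=512m\). For \(1\le l\le\lfloor n/J\rfloor\), define
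\[
I_l=\{\pi(i):(l-1)J<i\le lJ\},\qquad a_l=|v_{\pi(lJ)}| .
\]
Each \(a_l\) bounds the next \(J\) entries in the ordering, or all remaining entries if there are fewer. Thus
\[
J\sum_la_l\ge\sum_{i>J}|v_{\pi(i)}|\ge85\sqrt m-\tfrac32\sqrt J\ge48\sqrt m. \tag{15}
\]
Split \(I_l\) into \(J/2\) pairs \((i,i')\), and set
\[
V_l=\Big\{\sum_{(i,i')}t_i(e_i-e_{i'}):\ |t_i|\le1\Big\},\qquad V=\tfrac14\sum_la_lV_l .
\]
Every \(y\in V\) has zero sum. Hence \(y\perp x\), and \(D^*y=(0,y)\) is dominated in magnitude, entry by entry, by \(v/4\).

*Step 3: the image \(AV\) contains \(b\).* Each \(V_l\) lies in the ball of radius \(\sqrt J\), and
\[
\omega(V_l)=\tfrac J2\,\mathbb E|\gamma_1-\gamma_2|\ge0.56J\ge12\sqrt J\sqrt m .
\]
These sets do not depend on \(A\). By Lemma 4.3 and a union bound, every \(AV_l\) contains the centered ball of radius \(J/(6\sqrt m)\), except with probability at most \((n/J)e^{-m}\le e^{-m/2}\). By (G2), \(\|b\|_2\le2\) except with probability at most \(e^{-m/2}\).

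On the intersection of these events, (15) shows that \(AV\) contains the centered ball of radius \(2\). So some \(y\in V\) satisfies \(Ay=b\). It has \(\|y-x\|_2\ge1\), and by (14),
\[
\Phi(D^*y)\le\Phi(v/4)\le\Phi(v/2)\le\theta. \tag{16}
\]

*Step 4: conclusion.* The objective in (7) is at most \(\theta\) at \(y\), and at least \(\theta\) at every point within distance \(1/2\) of \(x\). This proves (i). If there is a solution within that distance, then \(\theta<\infty\). For strict \(\Phi\), the middle inequality in (16) is then strict, since \(v\ne0\). This contradicts optimality and proves (ii).

If \(\Phi\) is permutation-invariant, keep the numbers \(a_l\), but use the blocks \(I_l=\{(l-1)J+1,\dots,lJ\}\) with a fixed pairing. Then \(D^*y\) is dominated by a permutation of \(v/4\), so (16) still holds. The event in Step 3 no longer depends on \(\Phi\). \(\square\)

#### 4.2.4. A proof of Theorem 3.5.

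*Proof.* We may assume that (9), the bound \(L\le9n/m\), and the conclusion of Lemma 4.5 all hold. Note that \(d\le m\) and \(n/p\ge1/2\).

(i) There is nothing to prove if \(\|\hat x-x\|_2\ge1/4\). Otherwise \(\langle\hat x,D_j\rangle\ge n/p-1/4\ge1/4\), and Lemma 4.6 gives \(\|(D^*\hat x)_{-j}\|_1\ge\sqrt d/4\). By Lemma 4.5, this vector has at most \(m+d\le2m\) nonzero entries. Therefore
\[
\|\hat x-x\|_2\ge\|(D^*\hat x)_{-j}\|_2-\|(D^*D_j)_{-j}\|_2\ge\frac{\sqrt d}{4\sqrt{2m}}-\sqrt{\frac dn}\ge\frac18\sqrt{\frac dm},
\]
provided that \(C_0\ge400\).

(ii) Put \(z_0=(n/p-2\nu)e_j\) and \(t=D^*x-z_0\). The \(j\)-th entry of \(z_0\) is positive, because \(2p\nu\le2\sqrt d<n\). We have
\[
t_j=2\nu,\qquad |t_i|=\nu\quad(i\ne j),\qquad Dt=(d/p+2\nu)D_j .
\]
In particular, \(\|Dt\|_2\le3d/p\).

Let \(h=\hat x-x\), \(g=\hat z-z_0\), \(\eta=g-D^*h\), and let \(R\) be as in Lemma 4.2(b). Then \(\hat z-D^*\hat x=\eta-t\). Comparing the objective in (2) at \((\hat x,\hat z)\) and at \((x,z_0)\) gives
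\[
\tfrac12R^2+\lambda(\|\hat z\|_1-\|z_0\|_1)\le\rho\langle\eta,t\rangle=\rho\langle g,t\rangle-\rho\langle h,Dt\rangle .
\]
Here \(\|\hat z\|_1-\|z_0\|_1\ge g_j+\|g_{-j}\|_1\) and \(\langle g,t\rangle\le2\nu g_j+\nu\|g_{-j}\|_1\). Since \(\lambda=2\rho\nu\), the terms in \(g_j\) cancel, and
\[
\tfrac12R^2+\rho\nu\|g_{-j}\|_1\le\frac{3\rho d}p\|h\|_2. \tag{17}
\]
By Lemma 4.6 and \(d\le s/288\), it follows that
\[
\|g_{-j}\|_1\le3\sqrt{2d}\,\|h\|_2\le\tfrac14\sqrt s\,\|h\|_2 .
\]
Now (9), Lemma 4.2(b) and \(s\ge16\) give
\[
\|g\|_2\le3MR+\tfrac14\|g\|_2+\tfrac14\|h\|_2 .
\]
Thus \(\|h\|_2\le\|g\|_2+MR\le5MR+\frac13\|h\|_2\), and so \(\|h\|_2\le8MR\). Squaring and using (17) again, we conclude that
\[
\|h\|_2\le384M^2\rho\,\frac dp=384(\rho+L)\frac dp\le C\frac dm .\qquad\square
\]

#### 4.2.5. Proofs of Proposition 1 and Proposition 2.

*Proof of Proposition 1.* Let \(P\) be the orthogonal projection onto the range of \(A^*\), and let \(y_j=PD_j\). Then \(Ay_j=AD_j\) and \(\sum_j\|y_j\|_2^2=\operatorname{tr}(PDD^*)\le m\). We claim that
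\[
\|D^*\hat x_j\|_1\le\sqrt p\,\|y_j\|_2. \tag{18}
\]
If \(\rho_j=\infty\) or \(\lambda_j=0\), this follows from \(\|D^*\hat x_j\|_1\le\|D^*y_j\|_1\).

Otherwise, write \(\lambda=\lambda_j\) and \(\rho=\rho_j\). Eliminating \(z\) from (2) gives the penalty \(\sum_i\varphi(|(D^*u)_i|)\), where \(\varphi(t)=\rho t^2/2\) for \(0\le t\le\lambda/\rho\) and \(\varphi(t)=\lambda t-\lambda^2/(2\rho)\) for larger \(t\). The function \(\varphi\) is convex and strictly increasing, and \(t\mapsto\varphi(\sqrt t)\) is concave. Optimality and two applications of Jensen's inequality give
\[
\varphi\Big(\frac{\|D^*\hat x_j\|_1}p\Big)\le\frac1p\sum_i\varphi(|(D^*\hat x_j)_i|)\le\frac1p\sum_i\varphi(|(D^*y_j)_i|)\le\varphi\Big(\frac{\|y_j\|_2}{\sqrt p}\Big).
\]
This proves (18).

By Lemma 4.6 and (18), \(d\langle\hat x_j,D_j\rangle^2\le p\|y_j\|_2^2\). Summing over \(j\) gives the first assertion. If \(d\ge32m\), Markov's inequality shows that \(|\langle\hat x_j,D_j\rangle|\le1/4\) for at least half of the indices. For these, \(\|\hat x_j-D_j\|_2\ge n/p-1/4\ge1/4\). The bound on the tail is contained in Lemma 4.6. \(\square\)

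*Proof of Proposition 2.* Let \(z_0\) be a best \(k\)-sparse approximation of \(D^*x\), and let \(t=D^*x-z_0\). The vector \(Dt\) does not depend on \(A\). By (G2) and Lemma 4.1, we may assume that \(\|Bt\|_2\le2\|t\|_2\) and that (9) holds.

Let \(r_0\) and \(\hat r\) be the values of \(\|Bz-(b,0)\|_2\) at \(z_0\) and \(\hat z\). Since \(Bz_0-(b,0)=-Bt-(w,0)\), we have \(r_0\le2\|t\|_2+\|w\|_2\). Lemma 4.2(a) and optimality in (8) give
\[
\|\hat z-z_0\|_2\le6(\hat r+r_0)+6(r_0-\hat r)=12r_0 .
\]
The result follows from \(D\hat z-x=D(\hat z-z_0)-Dt\). \(\square\)

### 4.3. Proof of lemmas.

#### 4.3.1. A proof of Lemma 4.1.

We use Gordon's theorem, as in [11, 13]. The identity \(\sum_i\|D_i\|_2^2=n\) keeps \(p\) out of the width estimate.

*Proof.* Let \(V=\{Dg:\|g\|_2\le1,\ \|g\|_1\le\sqrt s\}\). For every \(t>0\),
\[
\sup_{u\in V}\langle\gamma,u\rangle\le t\sqrt s+\Big(\sum_i(|\langle\gamma,D_i\rangle|-t)_+^2\Big)^{1/2}.
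\]
Since \(\|D_i\|_2\le1\),
\[
\mathbb E(|\langle\gamma,D_i\rangle|-t)_+^2\le\|D_i\|_2^2\,\mathbb E(|\gamma_1|-t)_+^2\le\|D_i\|_2^2\,e^{-t^2/2}.
\]
Taking \(t^2=2\log(en/s)\) gives
\[
\omega(V)\le t\sqrt s+\sqrt{ne^{-t^2/2}}\le3\sqrt{s\log(en/s)} .
\]
By (4), \(s\log(en/s)\le c_0(2+\log(1/c_0))m\). We fix \(c_0\) so small that these bounds imply \(\sqrt2\,\omega(V)\le\sqrt m/10\).

By homogeneity, it suffices to prove (9) for \(\|g\|_2=1\). It is trivial if \(\|g\|_1>\sqrt s\). It also holds if \(\|Dg\|_2^2<1/2\), because then
\[
\|Bg\|_2^2\ge\|(I-D^*D)g\|_2^2=1-\|Dg\|_2^2>1/2 .
\]
For the remaining \(g\), the unit vectors \(Dg/\|Dg\|_2\) lie in \(\sqrt2\,V\). Apply (G3) with deviation \(\sqrt m/10\). With probability at least \(1-e^{-m/200}\), all these \(g\) satisfy
\[
\|Bg\|_2\ge\|ADg\|_2\ge\Big(\frac1{\sqrt2}-\frac15\Big)\|Dg\|_2>\frac13 .\qquad\square
\]

#### 4.3.2. A proof of Lemma 4.2.

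*Proof.* (a) Let \(g=z-z_0\), let \(T\) index the \(k\) largest entries of \(z_0\) in magnitude, and put \(\Delta=\|z\|_1-\|z_0\|_1+2\sigma_k(z_0)_1\). The triangle inequality gives \(\|g_{T^c}\|_1\le\Delta+\|g_T\|_1\). Hence
\[
\|g\|_1\le\Delta+2\sqrt k\|g\|_2\le\Delta+\tfrac12\sqrt s\,\|g\|_2 .
\]
Insert this into (9) and rearrange.

(b) We have \(BD^*h=(Ah,0)\) and
\[
\|B\eta\|_2^2\le\|A\|_2^2\|D\eta\|_2^2+\|(I-D^*D)\eta\|_2^2\le L\|\eta\|_2^2 .
\]
By the Cauchy–Schwarz inequality, \(\|Bg\|_2\le\|Ah\|_2+\sqrt L\|\eta\|_2\le MR\). As \(L\ge1\), the last inequality also gives \(\|\eta\|_2\le MR\). Finally, \(\|h\|_2=\|D^*h\|_2\le\|g\|_2+\|\eta\|_2\). \(\square\)

#### 4.3.3. A proof of Lemma 4.3.

*Proof.* Write \(\omega=\omega(V)\). The support function \(H(\xi)=\max_{u\in V}\langle\xi,\sqrt m\,Au\rangle\) of \(\sqrt m\,AV\) is a seminorm on \(\mathbb R^m\). For a fixed unit vector \(\xi\), (G1) gives
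\[
\mathbb P\big(|H(\xi)-\omega|>\omega/4\big)\le2e^{-\omega^2/(32R^2)}\le2e^{-9m/2}.
\]
Take a \(1/4\)-net of the sphere with at most \(9^m\) points. Except with probability \(2\cdot9^me^{-9m/2}\le e^{-m}\), we have \(3\omega/4\le H\le5\omega/4\) on the net.

The maximum \(H_{\max}\) of \(H\) on the sphere then satisfies \(H_{\max}\le5\omega/4+H_{\max}/4\), so \(H_{\max}\le5\omega/3\). Consequently \(H\ge3\omega/4-5\omega/12=\omega/3\) on the whole sphere. This is the required inclusion. \(\square\)

#### 4.3.4. A proof of Lemma 4.4.

*Proof.* Clearly \(\|x\|_2=1\). Write \(u=\alpha x+y\) with \(y\perp x\). Then
\[
D^*u=\big(\sqrt{1-\varepsilon^2}\,\alpha,\ W(\varepsilon\alpha x+y)\big).
\]
Hence \(\|D^*u\|_2^2=\alpha^2+\|y\|_2^2\), and \(D\) is tight. The assertions about \(D^*x\) and \(D^*y\) follow from the same formula. For every \(u'\in\mathbb R^n\), the first \(N\) entries of \(Wu'\) sum to \(\sum_{i\le q}\sqrt{n_i}\,u_i'=\sqrt N\langle x,u'\rangle\). Taking \(u'=\varepsilon\alpha x+y\) gives (11). \(\square\)

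#### 4.3.5. A proof of Lemma 4.5.

*Proof.* This is the usual general position argument. For \(\zeta\in\{-1,0,1\}^p\), let \(E_\zeta\) be the span of \(D\zeta\) and the columns \(D_i\) with \(\zeta_i=0\). The range of \(A^*\) is a uniformly distributed \(m\)-dimensional subspace. Almost surely, it meets each of the finitely many \(E_\zeta\) of dimension at most \(n-m\) only at the origin.

Let \(\hat x\ne0\) be a solution, and put \(\zeta=\operatorname{sign}(D^*\hat x)\). The optimality condition, for \(\lambda>0\) as well as for ABP, provides a subgradient \(\xi\) of the \(\ell_1\)-norm at \(D^*\hat x\) such that \(D\xi\) lies in the range of \(A^*\). We have \(D\xi\in E_\zeta\). Also \(D\xi\ne0\), because \(\langle D\xi,\hat x\rangle=\|D^*\hat x\|_1>0\). Therefore
\[
n-m+1\le\dim E_\zeta\le p-\|D^*\hat x\|_0+1 .\qquad\square
\]

#### 4.3.6. A proof of Lemma 4.6.

*Proof.* The matrix \(D^*D\) is an orthogonal projection with diagonal entries \(n/p\), and it fixes \(v=D^*u\). Hence
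\[
\frac dp|v_j|=\Big|\sum_{i\ne j}\langle D_j,D_i\rangle v_i\Big|\le\frac{\sqrt d}p\|v_{-j}\|_1,
\]
which is the first inequality. The \(j\)-th diagonal entry of \((D^*D)^2=D^*D\) gives
\[
\|(D^*D_j)_{-j}\|_2^2=\frac np-\frac{n^2}{p^2}=\frac{nd}{p^2}\le\frac dp .
\]
For an equiangular frame, the same identity reads \((p\nu)^2=dn/(p-1)\). Since \(1/2\le n/(p-1)\le1\), the bounds on \(p\nu\) follow. \(\square\)

## REFERENCES

[1] B. Adcock, A. Bao and S. Brugiapaglia, Correcting for unknown errors in sparse high-dimensional function approximation, *Numer. Math.*, 142 (2019), 667–711.

[2] A. Belloni, V. Chernozhukov and L. Wang, Square-root lasso: Pivotal recovery of sparse signals via conic programming, *Biometrika*, 98 (2011), 791–806.

[3] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez and R. Gribonval, Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems, arXiv:1311.6239.

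[4] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, \(\mathbb Z_4\)-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, *Proc. London Math. Soc.*, 75 (1997), 436–480.

[5] E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, *Appl. Comput. Harmon. Anal.*, 31 (2011), 59–73.

[6] V. Chernozhukov, C. Hansen and Y. Liao, A lava attack on the recovery of sums of dense and sparse signals, *Ann. Statist.*, 45 (2017), 39–76.

[7] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best \(k\)-term approximation, *J. Amer. Math. Soc.*, 22 (2009), 211–231.

[8] R. DeVore, G. Petrova and P. Wojtaszczyk, Instance-optimality in probability with an \(\ell_1\)-minimization decoder, *Appl. Comput. Harmon. Anal.*, 27 (2009), 275–288.

[9] S. Foucart, Dictionary-sparse recovery via thresholding-based algorithms, *J. Fourier Anal. Appl.*, 22 (2016), 6–19.

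[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[11] M. Genzel, G. Kutyniok and M. März, \(\ell^1\)-analysis minimization and generalized (co-)sparsity: When does recovery succeed?, arXiv:1710.04952.

[12] R. Giryes, Y. Plan and R. Vershynin, On the effective measure of dimension in the analysis cosparse model, arXiv:1410.0989.

[13] M. Kabanava and H. Rauhut, Analysis \(\ell_1\)-recovery with frames and Gaussian measurements, arXiv:1306.1356.

[14] J. Lin and S. Li, Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO, *Appl. Comput. Harmon. Anal.*, 37 (2014), 126–139.

[15] N. Luiken and T. van Leeuwen, Relaxed regularization for linear inverse problems, arXiv:2006.14987.

[16] M. Neyra-Nesterenko and B. Adcock, NESTANets: Stable, accurate and efficient neural networks for analysis-sparse inverse problems, arXiv:2203.00804.

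[17] Y. Plan and R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, *IEEE Trans. Inform. Theory*, 59 (2013), 482–494.

[18] Z. Shen, K.-C. Toh and S. Yun, An accelerated proximal gradient algorithm for frame-based image restoration via the balanced approach, *SIAM J. Imaging Sci.*, 4 (2011), 573–596.

[19] Z. Tan, Y. C. Eldar, A. Beck and A. Nehorai, Smoothing and decomposition for analysis sparse recovery, *IEEE Trans. Signal Process.*, 62 (2014), 1762–1774.

[20] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.*, 10 (2010), 1–13.

[21] H. Xu and S. Li, Analysis non-sparse recovery for relaxed ALASSO, *Commun. Pure Appl. Anal.*, 19 (2020).

[22] P. Zheng, T. Askham, S. L. Brunton, J. N. Kutz and A. Y. Aravkin, A unified framework for sparse relaxed regularized regression: SR3, *IEEE Access*, 7 (2019), 1404–1423.
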